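# AN EXPONENTIAL LOWER BOUND FOR BOOSTING BY THE MPRP CONJUGATE GRADIENT METHOD WITH ARBITRARY STEP SIZES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Boosting with a fixed total weight minimizes a log-sum-exponential function on a simplex. Choi, Jeong, Park, Seo and Min proposed a feasible direction Conjugate Gradient method for this problem. We show that, in exact arithmetic, no choice of step sizes gives the method a subexponential worst-case iteration bound. For every fixed total weight, there are problems with $N$ weak classifiers and $O(N)$ examples, and an open set of starting weights, from which every sequence of feasible steps leaves a constant error for $1.03^N$ iterations. These starting weights have doubly exponentially small entries. We also show that, with the original backtracking rule, the published convergence theorem fails for almost every start whenever the non-negativity constraint raises the optimal value.

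## 1. INTRODUCTION

Boosting combines weak classifiers into a weighted vote. AdaBoost [6] changes one weight at a time. Alternatively, one may fix the total weight at $1/T$ and minimize the soft margin over all the weights together [10], which is a smooth convex program on a simplex.

A Conjugate Gradient (CG) method for this program was introduced by [3]. It uses the modified Polak–Ribière–Polyak (MPRP) direction of [12], and carries the method of [8] from the orthant to the simplex. Theorem 2 of [3] asserts convergence without a rate. Its proof assumes that a rejected trial step is feasible, and the other case is set aside in a remark. It is natural to ask whether a better line search would close this gap and yield a rate.

That the boundary can shorten the steps of a feasible direction method was shown by [11], for an exact line search and a convex function whose gradient is not Lipschitz. Exponential lower bounds for related methods came later. The bound of [4] concerns the exact solution of the minimum-norm-point problem under one insertion rule. The bounds of [5, 2] hold for every pivot rule of the active-set method, but their programs are not convex. The bound of [9] for AdaBoost comes from solutions of exponentially large total weight.

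In this article, we prove an exponential lower bound that holds for all step sizes at once, even if they are chosen with full knowledge of the problem. The program is convex, the data are signs, and both the total weight and the required accuracy are fixed. The bound covers the MPRP, Polak–Ribière–Polyak and steepest feasible directions, with arbitrary restarts. It is a statement in exact arithmetic about specially constructed starting points with very small entries. We know of no earlier exponential bound for these directions on a simplex that holds for every line search. In contrast, the Frank–Wolfe method has error at most $8/(T^2(k+2))$ after $k\ge1$ steps on every boosting problem, from every start [7].

The construction builds on the zigzagging of [11] and on the familiar device of repeated squaring. A chain of classifiers doubles a frequency $n$ times. The resulting signal raises and lowers a ring of small weights, so that one of them is always about to reach zero and blocks a long step.

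Section 2 describes the method and the boosting problem, section 3 proves the lower bound, and section 4 treats the original line search.

## 2. MATHEMATICAL FORMULATION

A boosting problem with $M$ examples and $N$ weak classifiers is a matrix $A\in\{\pm1\}^{M\times N}$, whose entries record which classifier is correct on which example. Every sign matrix can occur. The problem is to

$$\text{minimize } f(w)=\log\sum_{r=1}^M e^{-(Aw)_r}\quad\text{on}\quad \Delta=\{w\ge0,\ w\cdot 1=1/T\}.\tag{2.1}$$

We write $g=\nabla f$. As in [3], at a point $w\in\Delta$ we denote by $d^f$ the projection of $d$ onto the cone of feasible directions, and by $d^t$ its projection onto the tangent space of the current face. Explicitly,

$$(d^f_c,\ d^t_c)=\begin{cases}(d_c-r,\ \ d_c-\bar d), & w_c>0,\\ ((d_c-r)^+,\ \ 0), & w_c=0,\end{cases}\tag{2.2}$$

where $r$ is determined by $d^f\cdot1=0$, and $\bar d$ is the mean of $d_c$ over the indices with $w_c>0$.

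**Definition 1.** *(CG run) A CG run is a sequence $w_{k+1}=w_k+\alpha_kd_k$ in $\Delta$, with arbitrary $\alpha_k>0$, in which $d_0=(-g_0)^f$ and*

$$d_k=(-g_k)^f+\beta_k\,d_{k-1}^{\,t}+\gamma_k\,(g_k-g_{k-1})^t.$$

*These projections are taken at $w_k$. The coefficients are any numbers with*

$$|\beta_k|\le\frac{\|g_k\|\,\|g_k-g_{k-1}\|}{\|(-g_{k-1})^f\|^2},\qquad |\gamma_k|\le\frac{\|g_k\|\,\|d_{k-1}\|}{\|(-g_{k-1})^f\|^2},\tag{2.3}$$

*where $(-g_{k-1})^f$ is taken at $w_{k-1}$.*

The MPRP direction of [3] has

$$\beta_k=\frac{g_k^t\cdot(g_k-g_{k-1})^t}{g_{k-1}\cdot g_{k-1}},\qquad \gamma_k=-\frac{g_k^t\cdot d_{k-1}^{\,t}}{g_{k-1}\cdot g_{k-1}}.$$

It satisfies (2.3), since the projections do not increase norms. This remains true if the denominator is replaced by $\|(-g_{k-1})^f\|^2$, or if either coefficient is set to zero. The algorithm of [3] stops when $(-g_k)^f\cdot d_k$ is small. For the MPRP direction this quantity equals $\|(-g_k)^f\|^2$ [3, proof of Theorem 1].

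We now construct the problem. Fix $T>0$ and an integer $L>81$ such that

$$\log\frac{L+81}{Le^{-1/T}+81}>\frac1{2T}.\tag{2.4}$$

Let $K$ be a sufficiently large absolute integer and $\sigma=K^{-1/2}$. Let $n$ be sufficiently large in terms of $K$, $L$ and $T$, and put $m=Ln$. All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $K$, $n$ or the iteration number.

We use *chain variables* $p_l,q_l$ for $0\le l\le n$, and *ring variables* $x_1,\dots,x_K$. The vector of all variables is $u=(u_\nu)$, and $\zeta_l=p_l+iq_l\in\mathbb C$. Put $\varphi_j=2\pi j/K$. Choose multiples $\lambda_j,\lambda_j'\in[-1,1]$ of $1/K$ within $1/K$ of $\cos\varphi_j$ and $\sin\varphi_j$, respectively. With $B(s)=1+2\cosh s$, define

$$\begin{aligned}
P_l&=-2\sinh p_l\,(\cosh p_{l-1}-\cosh q_{l-1})-2\sinh q_l\,\sinh p_{l-1}\sinh q_{l-1},\\
Q_j&=-\sinh x_j\,(\lambda_j\sinh p_n+\lambda_j'\sinh q_n),\\
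Z(u)&=me^{-p_0}+\sum_{l=1}^n\big[P_l+B(p_{l-1})B(q_{l-1})B(p_l)B(q_l)\big]+\sum_{j=1}^K\big[Q_j+B(x_j)B(p_n)B(q_n)\big].
\end{aligned}$$

We set $Z_0=Z(0)=m+81n+27K$.

Expand each bracket in exponentials $e^{-b\cdot u}$, where $b$ has entries in $\{0,\pm1\}$. The coefficients of $P_l$ and $Q_j$ are multiples of $1/(4K)$ of modulus at most one. The accompanying product contains every such exponential in its variables with coefficient one. Hence

$$4KZ(u)=\sum_{b\in\mathcal B}e^{-b\cdot u}$$

for a multiset $\mathcal B$ of $4KZ_0$ vectors.

The matrix $A$ has two rows for each $b\in\mathcal B$. Each variable $u_\nu$ receives two columns. If $b_\nu\ne0$, their entries are $(b_\nu,b_\nu)$ in both rows. If $b_\nu=0$, they are $(1,-1)$ in the first row and $(-1,1)$ in the second. Each chain variable also receives the negatives of its two columns. Thus $A$ is a sign matrix with

$$N=8(n+1)+2K,\qquad M=8KZ_0.$$

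From now on the variables are regarded as linear forms in $w$. For a chain variable we put

$$u_\nu(w)=w_{\nu1}+w_{\nu2}-w_{\nu3}-w_{\nu4},\qquad v_\nu(w)=w_{\nu1}-w_{\nu2}-w_{\nu3}+w_{\nu4},$$

and for a ring variable we omit the last two terms. If $c$ is a column of $x_j$, we write $\varphi_c=\varphi_j$.

**Lemma 1.** *We have $f(w)=F(u(w),v(w))$, where $F(u,0)=\log(8KZ(u))$ and, for $\|v\|_1\le1$,*

$$\frac{\partial F}{\partial u_\nu}=\frac1Z\frac{\partial Z}{\partial u_\nu}+O(\|v\|_1),\qquad \frac{\partial F}{\partial v_\nu}=O(\|v\|_1).$$

*Proof.* The two entries of $Aw$ belonging to $b$ are $b\cdot u\pm S_b$, where $S_b=\sum_{\nu:\,b_\nu=0}v_\nu$. Hence $F=\log\big(2\sum_b e^{-b\cdot u}\cosh S_b\big)$. Differentiate, and use $|b_\nu|\le1$, $\cosh S_b=1+O(\|v\|_1)$ and $\sinh S_b=O(\|v\|_1)$. □

## 3. LOWER BOUND FOR THE CONJUGATE GRADIENT METHOD

In this section, we follow an arbitrary CG run on the matrix above. Put

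$$\mu=\frac{4+3i}5,\qquad \Lambda_l=2^l4^n,\qquad \omega_0=m,\qquad \omega_l=\zeta_{l-1}^2\quad(l\ge1).$$

Near $u=0$, steepest descent resembles the system $\dot\zeta_l=\omega_l$. We will keep $\omega_l/\zeta_l$ close to $\mu\Lambda_l$, so that each $\zeta_l$ spirals outward twice as fast as its predecessor.

It is convenient to rescale:

$$h=-\frac{Z_0}4g,\qquad D_k=\frac{Z_0}4d_k,\qquad s_k=\frac{4\cdot8^n}{Z_0}\alpha_k.$$

Then

$$w_{k+1}=w_k+8^{-n}s_kD_k,\qquad D_k=h_k^f+\beta_kD_{k-1}^t-\gamma_k(h_k-h_{k-1})^t.\tag{3.1}$$

Our goal is to show that feasibility forces $s_k\le\sigma$.

**Definition 2.** *(Regular point and tame direction) A point $w\in\Delta$ is regular if*

1. *all chain weights are positive;*
2. *$\omega_l=\mu\Lambda_le^{\xi_l}\zeta_l$ with $\xi_l\in\mathbb C$ and $|\xi_l|\le1/10$, for $0\le l\le n$;*
3. *every ring weight is at most $8^{-n}|\zeta_n|$, and $\sum_{\nu\ \mathrm{chain}}|v_\nu|\le4^{-n}|\zeta_n|$.*

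*A direction $D$ at such a point is tame if*

$$\|D\|\le m,\qquad |\zeta_l(D)|\le2\Lambda_l|\zeta_l|,\qquad |v_\nu(D)|\le|\zeta_n|,\qquad |D_c|\le|\zeta_n|$$

*for every $l$, every chain variable $\nu$ and every ring column $c$.*

A linear form written without an argument is evaluated at the current point.

**Lemma 2.** *(Gradient) At a regular point, for every $l$, chain variable $\nu$ and ring column $c$,*

$$\zeta_l(h)=\omega_l\big(1+O(3^{-n})\big),\qquad v_\nu(h)=O(3^{-n})|\zeta_n|,\qquad 4h_c=\operatorname{Re}(e^{-i\varphi_c}\zeta_n)+O(\sigma^2)|\zeta_n|.$$

*Moreover, $h$ and $h^f$ are within $O(3^{-n})m$ of the vector $h^*$ that equals $\frac m4(1,1,-1,-1)$ on the columns of $p_0$ and vanishes elsewhere.*

*Proof.* Regularity gives $0<|\zeta_l|\le2\cdot4^{-n}|\omega_l|$, and so $|\zeta_n|\le\dots\le|\zeta_0|\le2m4^{-n}$. For large $n$ it follows that

$$\|u\|_1\le3^{-n},\qquad Z_0/Z=1+O(3^{-n}),\qquad Z_0\|v\|_1\le3^{-n}|\zeta_n|.$$

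For $l\ge1$ we have

$$-(\partial_{p_l}+i\partial_{q_l})P_l=p_{l-1}^2-q_{l-1}^2+2ip_{l-1}q_{l-1}+O(|\zeta_{l-1}|^4)=\omega_l\big(1+O(3^{-n})\big).$$

For $l=0$, the term $me^{-p_0}$ contributes $\omega_0(1+O(3^{-n}))$. The other terms of $Z$ contribute $O(K|\zeta_l|)=O(3^{-n})|\omega_l|$, because $B$ is even, $P_{l+1}$ vanishes to second order in $\zeta_l$, and $x_j\le|\zeta_n|$. Similarly,

$$-\partial_{x_j}Z=\operatorname{Re}(e^{-i\varphi_j}\zeta_n)+O(1/K)|\zeta_n|.$$

For a chain variable, the coefficient vectors of $u_\nu$ and $v_\nu$ are orthogonal and have squared length four. Hence $u_\nu(h)=-Z_0F_{u_\nu}$ and $v_\nu(h)=-Z_0F_{v_\nu}$. On the two columns of a ring variable, $4h_c=-Z_0(F_{u_\nu}\pm F_{v_\nu})$. The three estimates now follow from Lemma 1.

The four entries of $h$ on the columns of a chain variable are $\pm(u_\nu(h)\pm v_\nu(h))/4$. In particular they sum to zero, and the estimates give $\|h-h^*\|=O(3^{-n})m$. Since $h^*$ is a feasible direction and projection is non-expansive, the same bound holds for $h^f$. □

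**Lemma 3.** *(Search direction) Let $w_k$ be regular. If $k\ge1$, assume also that $w_{k-1}$ is regular, $D_{k-1}$ is tame and $s_{k-1}\le\sigma$. Then $D_k$ is tame, and*

$$\zeta_l(D_k)=\omega_l\big(1+O(\sigma2^{l-n})\big).\tag{3.2}$$

*Furthermore, with $z_k=\zeta_n(w_k)$, there is a number $\hat z_k=z_k(1+O(\sigma))$ such that, for every ring column $c$,*

$$4D_{k,c}=\begin{cases}\operatorname{Re}(e^{-i\varphi_c}\hat z_k)+O(\sigma^2)|z_k|, & w_{k,c}>0,\\[2pt] \big(\operatorname{Re}(e^{-i\varphi_c}z_k)+O(\sigma^2)|z_k|\big)^+, & w_{k,c}=0.\end{cases}\tag{3.3}$$

*Proof.* We treat $k\ge1$. For $k=0$, the terms with $\beta_k$ and $\gamma_k$ are absent and $\hat z_0=z_0$.

Since $\|h^*\|=m/2$, Lemma 2 and (2.3) give $\beta_k=O(3^{-n})$ and $|\gamma_k|\le3$. Therefore $\|D_k\|\le m/2+O(3^{-n})m\le m$.

On the chain columns, each projection in (2.2) subtracts a constant. It therefore changes none of the chain forms $u_\nu,v_\nu$. By tameness, the previous step changed $\zeta_l$ by a relative amount at most $2\sigma2^{l-n}$, and so changed $\omega_l$ by a relative amount $O(\sigma2^{l-n})$. Apply $\zeta_l$ and $v_\nu$ to (3.1), and use Lemma 2 and $3^{-n}\le\sigma2^{-n}$. This gives (3.2) and $v_\nu(D_k)=O(3^{-n})|z_k|$.

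Next we bound the shifts in (2.2). The chain entries of $h_k$ sum to zero, so the shift $r$ for $h_k^f$ satisfies

$$8(n+1)\,r=\sum_{c\ \mathrm{ring}}h^f_{k,c}.$$

Each summand is at most $|h_{k,c}|$ if $r\ge0$, and at least $-|h_{k,c}|$ if $r<0$. Hence $r=O(K/n)|z_k|$.

The chain entries of $h_k-h_{k-1}$ also sum to zero, and those of $D_{k-1}$ sum to the negative of its ring sum. The ring entries of both vectors are $O(|z_k|)$. Thus the means subtracted in the two tangent projections are $O(K/n)|z_k|$ as well.

Since $K/n\le\sigma^2$, we obtain (3.3) with $\hat z_k=z_k-\gamma_k(z_k-z_{k-1})$. For small $\sigma$, these estimates imply that $D_k$ is tame. □

The next lemma shows that short steps, however irregular, do not disturb the doubling of the frequency.

**Lemma 4.** *(Stability of the chain) There is an absolute constant $C_1\ge3$ with the following property. Put $E_l=C_1\sigma(2/3)^{n-l}$. Suppose that $w_k$ is regular, $|\xi_l|\le E_l$ for all $l$, (3.2) holds, and $s_k\le\sigma$. Then the values $\xi_l'$ at $w_{k+1}$ satisfy*

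$$|\xi_l'|\le E_l\quad(1\le l\le n),\qquad |\xi_0'-\xi_0|\le2\sigma2^{-n},$$

*and*

$$z_{k+1}=z_k\exp\big(s_k\mu(1+O(\sigma))\big).\tag{3.4}$$

*Proof.* Put $\eta_l=2^{l-n}s_k$. By (3.1) and (3.2),

$$\delta_l:=\log\frac{\zeta_l(w_{k+1})}{\zeta_l(w_k)}=\eta_l\,\mu\big(1+\xi_l+O(|\xi_l|^2+\sigma2^{l-n})\big).$$

The constant here does not depend on $C_1$, since only $|\xi_l|\le1/10$ was used.

For $l\ge1$ we have $\xi_l'=\xi_l+2\delta_{l-1}-\delta_l$ and $2\eta_{l-1}=\eta_l$. Thus, for an absolute constant $C_0\ge1$,

$$|\xi_l'|\le|1-\eta_l\mu|\,E_l+\eta_lE_{l-1}+C_0\eta_l\,(E_l^2+\sigma2^{l-n}).$$

For $0\le\eta\le1/5$ we have $|1-\eta\mu|\le1-3\eta/4$. Also $E_{l-1}=2E_l/3$ and $\sigma2^{l-n}\le E_l/C_1$. Hence

$$|\xi_l'|\le E_l-\eta_lE_l\Big(\frac1{12}-C_0C_1\sigma-\frac{C_0}{C_1}\Big).$$

The last factor is non-negative for $C_1=24C_0$ and $\sigma\le C_1^{-2}$. The remaining assertions follow from $\xi_0'=\xi_0-\delta_0$ and the formulas for $\delta_0$ and $\delta_n$. □

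We turn to the ring. Define $\Gamma(\psi)=0$ for $-\pi\le\psi\le-\pi/2$, and for $-\pi/2\le\psi\le\pi$ put

$$\Gamma(\psi)=\frac53\int_{-\pi/2}^{\psi}e^{\frac43(\chi-\psi)}\cos\chi\,d\chi=\frac45\cos\psi+\frac35\sin\psi+\frac35e^{-\frac43(\psi+\pi/2)}.$$

The two expressions show that

$$\Gamma\le\tfrac85,\qquad \Gamma\ge0\ \text{on}\ [-\pi,\tfrac{2\pi}3],\qquad \Gamma>\tfrac1{10}\ \text{on}\ [\tfrac\pi3,\tfrac{2\pi}3],\qquad \Gamma(\pi)<-\tfrac7{10}.\tag{3.5}$$

The positive part $\Gamma^+$ extends to a continuous function of period $2\pi$.

**Definition 3.** *(Starting set) The set $U$ consists of the strictly positive $w\in\Delta$ whose chain weights exceed $1/(2NT)$ and which satisfy*

$$|\xi_l|<\sigma2^{-n},\qquad \sum_{\nu\ \mathrm{chain}}|v_\nu|<8^{-n}|\zeta_n|,\qquad \Big|4\cdot8^nw_c-|\zeta_n|\,\Gamma^+(\arg\zeta_n-\varphi_c)\Big|<\sigma^2|\zeta_n|$$

*for all $l$ and all ring columns $c$.*

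This set is open in $\Delta$, and its points are regular. To see that it is not empty, define $\zeta_l=\omega_l/(\mu\Lambda_l)$ recursively, and choose positive ring weights that satisfy the last condition. Give each chain variable the weights $\kappa(1,1,1,1)+\frac{u_\nu}4(1,1,-1,-1)$, with $\kappa$ determined by the total weight. Then $\kappa=(1+o(1))/(NT)$ while the $u_\nu$ are exponentially small, so the point lies in $U$.

Write $y_{k,c}=4\cdot8^nw_{k,c}$ for a ring column $c$. By (3.1),

$$y_{k+1,c}=y_{k,c}+4s_kD_{k,c}.\tag{3.6}$$

**Lemma 5.** *(Existence of a blocking weight) Let $w_0\in U$ and $\bar k\ge0$. Suppose that $s_k\le\sigma$, (3.3) and (3.4) hold for all $k<\bar k$. Then $y_{\bar k,c}\le2|z_{\bar k}|$ for every ring column $c$, and some ring column satisfies*

$$0<y_{\bar k,c}=O(\sigma^2)|z_{\bar k}|,\qquad \operatorname{Re}(e^{-i\varphi_c}z_{\bar k})\le-\tfrac12|z_{\bar k}|.\tag{3.7}$$

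*Proof.* We use the argument of $z_k$ as time. By (3.4), it has determinations $\theta_k$ with

$$\theta_{k+1}-\theta_k=s_k\big(\tfrac35+O(\sigma)\big)\in(0,\sigma).$$

On $[\theta_0,\theta_{\bar k}]$, let $y_c(\theta)$ and $\log a(\theta)$ be the piecewise linear interpolants of $y_{k,c}$ and $\log|z_k|$. On the step $[\theta_k,\theta_{k+1})$, put $W(\theta)=s_k\hat z_k/(\theta_{k+1}-\theta_k)$. For $\theta<\theta_0$, put $a(\theta)=|z_0|e^{4(\theta-\theta_0)/3}$ and $W(\theta)=\frac53a(\theta)e^{i\theta}$. Then

$$(\log a)'=\tfrac43+O(\sigma),\qquad W(\theta)=\tfrac53a(\theta)e^{i\theta}(1+O(\sigma)).$$

In particular, $a$ is increasing, and it varies by a bounded factor on an interval of length $2\pi$.

For $\theta\in[\theta_0,\theta_{\bar k}]$ and $|\theta-\varphi|\le\pi$, define

$$G(\theta,\varphi)=\int_{\varphi-\pi/2}^{\theta}\operatorname{Re}\big(e^{-i\varphi}W(\chi)\big)\,d\chi\quad\text{if }\theta\ge\varphi-\tfrac\pi2,$$

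and $G=0$ otherwise. It follows that

$$G(\theta,\varphi)=a(\theta)\big(\Gamma(\theta-\varphi)+O(\sigma)\big),\qquad G(\theta,\varphi)-G(\theta,\varphi')=O(|\varphi-\varphi'|)\,a(\theta).\tag{3.8}$$

The first formula has no error term at $\theta=\theta_0$.

Fix a ring column $c$. For $\varphi\equiv\varphi_c\pmod{2\pi}$, call $[\varphi-\pi,\varphi+\pi]\cap[\theta_0,\theta_{\bar k}]$ a window. We claim that on each window

$$y_c(\theta)=G(\theta,\varphi)^++O(\sigma^2)\,a(\theta).\tag{3.9}$$

We treat the windows in order, with the induction hypothesis that $|y_c-G^+|\le\sigma^2a$ at the left endpoint. For the first window this holds because $w_0\in U$.

Write $\psi=\theta-\varphi$, and call a step *free* if $y_c>0$ at its beginning. By (3.3) and (3.6), $y_c'=\frac53a(\cos\psi+O(\sigma))$ on a free step. On any other step, $y_c'$ is the positive part of such an expression. For $\psi>-\pi/2$ we have $\partial_\theta G=\frac53a(\cos\psi+O(\sigma))$, and also the sharper relation

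$$y_c'=\partial_\theta G+O(\sigma^2)a\quad\text{on free steps}.\tag{3.10}$$

Hence there is an absolute constant $C$ such that $y_c$ is strictly increasing where $|\psi|\le\pi/2-C\sigma$, while $y_c$ and $G$ are non-increasing where $|\psi|\ge\pi/2+C\sigma$.

Suppose first that $G<0$ at the left endpoint. That endpoint is then $\theta_0$, and there $\psi>2\pi/3$ by (3.5). By monotonicity, $G^+=0$ and $y_c\le\sigma^2a$ throughout the window.

Suppose now that $G\ge0$ at the left endpoint. We divide the window into three parts, some of which may be empty.

(i) Let $\psi\le-\pi/2+(C+2)\sigma$. Here $y_c$ and $G$ are both $O(\sigma^2)a$. Indeed, outside an interval of length $O(\sigma)$, $G$ vanishes and $y_c$ does not increase. On that interval both slopes are $O(\sigma)a$.

(ii) The first step meeting the rest of the window is free. Either it is step $0$, where $w_0>0$, or it begins at some $\psi\in(-\pi/2+(C+1)\sigma,\,-\pi/2+(C+2)\sigma]$, just after a strict increase of $y_c$. The steps remain free until the first iterate $\theta^*$ at which $y_c=0$. Up to that time, (3.10) gives $y_c=G+O(\sigma^2)a$, which implies (3.9) because $y_c\ge0$.

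(iii) The function $y_c$ increases until $\psi=\pi/2-C\sigma$. By (ii), (3.5) and (3.8), it therefore cannot vanish before $\psi=2\pi/3$, and it must vanish before $\psi=\pi$ if the window extends that far. After $\theta^*$, monotonicity gives $y_c=0$ and $G^+=O(\sigma^2)a$.

In both cases (3.9) holds, and $y_c\le\sigma^2a$ at $\theta=\varphi+\pi$ if this time is reached. Since $G(\varphi+\pi,\varphi+2\pi)=0$, this is the hypothesis for the next window. The claim is proved, and we let $C_2$ be its constant.

The bound $y_{\bar k,c}\le2|z_{\bar k}|$ follows from (3.5), (3.8) and (3.9).

Finally, list the points $\varphi\in\frac{2\pi}K\mathbb Z$ with $\theta_{\bar k}-\varphi\in[2\pi/3,\pi]$ in decreasing order. By (3.5) and (3.8), the ratio $G(\theta_{\bar k},\varphi)/|z_{\bar k}|$ exceeds $1/20$ at the first point and is negative at the last. Consecutive values differ by $O(1/K)=O(\sigma^2)$. At the last point where the ratio exceeds $C_2\sigma^2$, it is therefore $O(\sigma^2)$. By (3.9), a column with $\varphi_c\equiv\varphi$ satisfies (3.7). □

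**Theorem 1.** *(Lower bound for all step sizes) For every $T>0$ there is a constant $C(T)$ with the following property. For infinitely many $N$, there are a matrix $A\in\{\pm1\}^{M\times N}$ with $M\le C(T)N$ and a non-empty open set $U\subset\Delta$ such that every CG run with $w_0\in U$ satisfies*

$$f(w_k)-\min_\Delta f>\frac1{2T}\qquad\text{and}\qquad\|(-g_k)^f\|>1\qquad\text{for all }k\le1.03^N.$$

*Proof.* Take the matrix of section 2 and the set of Definition 3. We prove by induction, for $k\le(4/3)^n$, that

* $w_k$ is regular and $|\xi_l|\le E_l$ for all $l$;
* $D_k$ is tame and satisfies (3.2) and (3.3);
* every feasible step from $w_k$ along $D_k$ has $s_k\le\sigma$.

Assume these statements for all indices below $k$. For $k=0$ there is nothing to assume. Definition 3 and Lemma 4 give $|\xi_l|\le E_l$ at $w_k$ for $l\ge1$, and

$$|\xi_0|\le(1+2k)\,\sigma2^{-n}\le3\sigma(2/3)^n\le E_0.$$

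Tameness gives $\|w_k-w_0\|\le km8^{-n}\le m6^{-n}$, so the chain weights are still positive. The numbers $|z_0|,\dots,|z_k|$ increase by (3.4), and hence

$$\sum_{\nu\ \mathrm{chain}}|v_\nu(w_k)|\le\big(1+(2n+2)k\big)\,8^{-n}|z_k|\le4^{-n}|z_k|.$$

By Lemma 5, each ring weight is at most $8^{-n}|z_k|$. Thus $w_k$ is regular, and Lemma 3 gives the second statement.

Let $c$ be the column in (3.7). Its weight is positive, so (3.3) gives $4D_{k,c}\le-|z_k|/3$. Feasibility requires $y_{k+1,c}\ge0$. By (3.6),

$$s_k\le\frac{3y_{k,c}}{|z_k|}=O(\sigma^2).$$

The constant is absolute, so $s_k\le\sigma$ once $K$ is large enough. This completes the induction.

At regular points, $\|u\|_1$ and $\|v\|_1$ tend to zero uniformly as $n\to\infty$. Hence $f(w_k)=\log(8KZ_0)+o(1)$. Let $w^*$ put weight $1/(2T)$ on each of the first two columns of $p_0$. At $w^*$ we have $v=0$ and $p_0=1/T$, and all other variables vanish. Thus $Z=(Le^{-1/T}+81+o(1))\,n$ there, and

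$$f(w_k)-f(w^*)=\log\frac{L+81}{Le^{-1/T}+81}+o(1)>\frac1{2T}$$

by (2.4). Lemma 2 gives

$$\|(-g_k)^f\|=\frac{4\|h_k^f\|}{Z_0}=\frac{2L}{L+81}+o(1)>1.$$

Finally, $M=8KZ_0\le C(T)N$, and $1.03^N\le(4/3)^n$ for large $n$ because $1.03^8<4/3$. □

**Remark 1.** *The ring weights in $U$ are smaller than $2^{-2^n}$, so a rational point of $U$ has exponentially many digits. Theorem 1 therefore rules out iteration bounds that are polynomial in $M$, $N$, $1/T$ and the reciprocal accuracy and are valid for all starting points. It is not a lower bound in the bit length of the starting point. Doubly exponential scales play a similar role in [1]. The theorem does not cover the uniform start, implementations that round small weights to zero, searches along projected arcs, or coefficients outside (2.3), such as that of Fletcher and Reeves.*

## 4. RESULTS FOR THE ORIGINAL LINE SEARCH

In this section, we consider Algorithm 2 of [3], which combines the MPRP direction with the step

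$$\alpha_k=\rho^{j_k}\,\frac{-g_k\cdot d_k}{d_k\cdot\nabla^2f(w_k)\,d_k}.\tag{4.1}$$

Here $\rho\in(0,1)$, and $j_k$ is the least non-negative integer for which the step is feasible and passes a sufficient decrease test. For this rule, no special matrix or starting point is needed.

4.1. **Failure from almost every start.**

**Theorem 2.** *Let $A$ be any sign matrix with $N\ge2$, and fix $T$ and $\rho$. For almost every $w_0\in\Delta$, all iterates that the algorithm generates in exact arithmetic are strictly positive. If*

$$\min_\Delta f>\inf\{f(w):w\cdot1=1/T\},\tag{4.2}$$

*then there is an $\epsilon_0>0$ such that $(-g_k)^f\cdot d_k\ge\epsilon_0$ at all these iterates.*

*Proof.* At a strictly positive point, both projections in (2.2) equal the orthogonal projection $\Pi$ onto $1^\perp$. Fix integers $j_0,\dots,j_k\ge0$. With $\Pi$ in place of the projections, the MPRP formulas and (4.1) define a map $\Phi:w_0\mapsto w_{k+1}$. Each increment is a rational function of the exponentials $e^{-(Aw)_r}$ at the iterates computed so far.

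Extend these formulas to the complex affine space $\{w\in\mathbb C^N:w\cdot1=1/T\}$, with the dot product extended bilinearly. Let $\Omega$ be the set on which no denominator vanishes. It is obtained by removing, finitely many times, the zero set of a holomorphic function from the current domain. So $\Omega$ is either empty or open and connected, and $\Phi$ is holomorphic on it.

Fix two indices $c\ne c'$ and put $\tau=2\pi i(e_c-e_{c'})$. Since $A$ has integer entries, translation by $\tau$ changes none of the exponentials. By induction over the steps,

$$\Omega+\tau=\Omega,\qquad \Phi(w+\tau)=\Phi(w)+\tau.$$

If $\Omega$ is not empty, the coordinate $\Phi_c$ is therefore not identically zero. By the identity theorem, its real zeros form a null set. There are countably many choices of $k,j_0,\dots,j_k$ and $c$. A strictly positive start whose run reaches the boundary lies in one of the corresponding null sets. This proves the first assertion.

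If $\Pi g(w)=0$ for some $w\in\Delta$, then by convexity $w$ minimizes $f$ on the whole hyperplane, contrary to (4.2). Hence $\epsilon_0=\min_\Delta\|\Pi g\|^2$ is positive. At a strictly positive iterate, $(-g_k)^f\cdot d_k=\|\Pi g_k\|^2\ge\epsilon_0$. □

4.2. **The low dimensional example of [3].** Let $T=2$ and

$$A=\begin{bmatrix}-1&1&1\\-1&1&1\\-1&1&-1\\1&-1&-1\end{bmatrix}.$$

At $w^*=(0,\tfrac12,0)$ we have $-g=(e-3,\ 3-e,\ 1-e)/(3+e)$. The second entry is the largest, so $w^*$ solves (2.1). The entries are not all equal, so (4.2) holds.

If $d\cdot1=0$ and $Ad$ is a constant vector, then $d=0$. Hence $\nabla^2f$ is positive definite on $1^\perp$, and (4.1) is defined at every strictly positive iterate. By Theorem 2, for almost every start and every tolerance below $\epsilon_0$, the algorithm never stops.

Thus Theorem 2 of [3] is false as stated. This does not conflict with the computation reported there, since a particular start may be exceptional and rounding may create zero weights.

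## 5. CONCLUSION

We examined how far the guarantee for CG boosting can be improved by changing the line search. With the original rule, the stopping quantity stays away from zero for almost every start whenever non-negativity raises the optimal value. With any other rule, there are problems with $O(N)$ examples and specially chosen starts on which a fixed accuracy takes exponentially many iterations. Both results are in exact arithmetic. A polynomial guarantee valid for all starting points therefore requires a change to the search direction or to the treatment of nearly vanishing weights.
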